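# A Short Proof of the Trust Region Error Bound for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a variational inequality with differentiable convex constraints, whose mapping is strongly monotone at a solution. Zhao and Huang bounded the distance from any feasible point to that solution by the optimal value of a trust region subproblem with bounded positive definite matrices. We prove their theorem by evaluating one concave quadratic at one point and completing a square. Their Lipschitz assumptions are not needed, and our constants are no larger than theirs.

**Keywords:** variational inequality, trust region subproblem, strong monotonicity, error bound.

## 1. Introduction and notation

Variational inequalities model optimization and equilibrium problems, and an error bound tells us how far a trial point is from a solution [1]. For strongly monotone problems, such a bound is given by the square root of Fukushima's regularized gap function [2]; see [1, 3, 4] and the survey [5]. A gap function with linearized constraints was introduced in [6], and error bounds for nonlinear programs in terms of trust region quantities were studied in [7]. Zhao and Huang [8, Theorem 4] obtained a global error bound for variational inequalities from a subproblem that has both linearized constraints and a trust region.

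The only earlier proof of their theorem that we know is the one in [8]. It compares the error with the length of the trust region step, and then compares that length with the optimal value. This takes five auxiliary results (Theorems 1–2 and Lemmas 2–4 there), together with Lipschitz conditions on the mapping and on the constraint gradients.

Our proof does not estimate the step. It combines two known ideas. One is the classical way of bounding a regularized gap function from below, by testing its objective on the segment that leads to the solution (cf. [1, 3, 4]). The other is that the multiplier of a trust region acts by adding a multiple of the identity to the matrix of the model [9]. After this shift the test point need not lie in the trust region, so we need not truncate it or distinguish cases according to the radius.

Let $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, let
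$$S=\{x\in\mathbb R^n \mid c_i(x)\le 0,\ i=1,\dots,m\},$$
and let $F:S\to\mathbb R^n$. (Convexity of the $c_i$ is also used throughout [8].) A point $x^*\in S$ solves the variational inequality problem (*VIP*) if
$$\langle F(x^*),y-x^*\rangle\ge 0,\qquad \forall y\in S.$$
The mapping $F$ is *strongly monotone at $x^*$* with modulus $\alpha>0$ if
$$\langle F(x)-F(x^*),x-x^*\rangle\ge\alpha\|x-x^*\|^2,\qquad\forall x\in S.$$
Convexity gives
$$c_i(x)+\langle\nabla c_i(x),y-x\rangle\le c_i(y)\le 0,\qquad \forall x,y\in S. \tag{1}$$

We call $x^*\in S$ a *KKT point* if there are $\lambda_i\ge0$ with $F(x^*)+\sum_i\lambda_i\nabla c_i(x^*)=0$ and $\lambda_ic_i(x^*)=0$ for all $i$. Every KKT point is a solution, because by (1)
$$\langle F(x^*),y-x^*\rangle=-\sum_{i=1}^m\lambda_i\big[c_i(x^*)+\langle\nabla c_i(x^*),y-x^*\rangle\big]\ge0,\qquad\forall y\in S.$$

For $x\in S$, let $B(x)$ be a symmetric positive definite matrix with $\|B(x)\|\le\lambda_{\max}$, where $\lambda_{\max}$ does not depend on $x$. For a radius $\Delta>0$, the optimal value function is
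$$\Phi(x,\Delta)=\max_{y\in S^\Delta(x)}\Big\{\langle F(x),x-y\rangle-\tfrac12\langle B(x)(y-x),y-x\rangle\Big\},$$
where
$$S^\Delta(x)=\{y\mid \|y-x\|\le\Delta,\ \ c_i(x)+\langle\nabla c_i(x),y-x\rangle\le0,\ i=1,\dots,m\}.$$
This set is compact and convex and contains $x$. Hence $\Phi(x,\Delta)\ge0$, and the strictly concave objective has a unique maximizer $y^*$.

The statement of the error bound involves Lagrange multipliers of this subproblem. These are numbers $\lambda_0^*,\dots,\lambda_m^*\ge0$ satisfying
$$F(x)+\big(B(x)+\lambda_0^*I\big)(y^*-x)+\sum_{i=1}^m\lambda_i^*\nabla c_i(x)=0, \tag{2}$$
$$\lambda_0^*\big[\|y^*-x\|-\Delta\big]=0,\qquad \lambda_i^*\big[c_i(x)+\langle\nabla c_i(x),y^*-x\rangle\big]=0\quad(1\le i\le m). \tag{3}$$
They exist by the Kuhn–Tucker theorem: a differentiable convex program on $\mathbb R^n$ has multipliers at an optimal point if some feasible point satisfies all non-affine constraints strictly [10, Theorems 28.2 and 28.3]. Here the only non-affine constraint is $\frac12(\|y-x\|^2-\Delta^2)\le0$, and $y=x$ is such a point. Any choice of multipliers may be used below. As usual, $\operatorname{sign}(\lambda_0^*)$ is $1$ if $\lambda_0^*>0$ and $0$ if $\lambda_0^*=0$.

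## 2. A property of the optimal value function

Fix $x\in S$ and $\Delta>0$, and define the shifted model
$$q(y)=\langle F(x),x-y\rangle-\tfrac12\big\langle (B(x)+\lambda_0^*I)(y-x),y-x\big\rangle .$$
The next lemma is the usual argument for the sufficiency of the Kuhn–Tucker conditions. Complementarity is used in the same way in [8, Lemma 2].

**Lemma 1** For every $y\in S$, whether or not it lies in the trust region,
$$q(y)\le\Phi(x,\Delta)-\tfrac12\lambda_0^*\Delta^2 .$$

*Proof.* The function $q$ is concave, and $\nabla q(y^*)=\sum_{i=1}^m\lambda_i^*\nabla c_i(x)$ by (2). Using (3) and then (1), we get
$$q(y)-q(y^*)\le\sum_{i=1}^m\lambda_i^*\langle\nabla c_i(x),y-y^*\rangle=\sum_{i=1}^m\lambda_i^*\big[c_i(x)+\langle\nabla c_i(x),y-x\rangle\big]\le0 .$$
The first equation of (3) gives $q(y^*)=\Phi(x,\Delta)-\frac12\lambda_0^*\Delta^2$. ∎

## 3. The global error bound

**Theorem 1** In the setting of Section 1, let $x^*$ be a KKT point, or more generally any solution, of the *VIP*. Suppose that $F$ is strongly monotone at $x^*$ with modulus $\alpha$, and put $M=\max\{\alpha,\lambda_{\max}\}$. Then $x^*$ is the only solution, and for all $x\in S$ and $\Delta>0$,
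$$\|x-x^*\|\le\frac{\sqrt{2M}}{\alpha}\,\Phi(x,\Delta)^{1/2}+\frac1\alpha\operatorname{sign}(\lambda_0^*)\,\frac{\Phi(x,\Delta)}{\Delta}. \tag{4}$$

*Proof.* Write $r=\|x-x^*\|$ and $\Phi=\Phi(x,\Delta)$. By strong monotonicity, and because $x^*$ is a solution,
$$\langle F(x),x-x^*\rangle\ge\langle F(x^*),x-x^*\rangle+\alpha r^2\ge\alpha r^2. \tag{5}$$
If $x$ is also a solution, the left side is at most $0$, so $x=x^*$. This proves uniqueness.

Let $t=\alpha/(M+\lambda_0^*)\in(0,1]$. The point $y=x+t(x^*-x)$ lies in the convex set $S$, so Lemma 1 and (5) give
$$\Phi-\tfrac12\lambda_0^*\Delta^2\ \ge\ q(y)\ \ge\ t\alpha r^2-\tfrac12(M+\lambda_0^*)t^2r^2=\frac{\alpha^2r^2}{2(M+\lambda_0^*)} .$$
Multiplying by $2(M+\lambda_0^*)$ and discarding the term $-M\lambda_0^*\Delta^2\le0$, we obtain
$$\alpha^2r^2\le 2M\Phi+\lambda_0^*(2\Phi-\lambda_0^*\Delta^2).$$
The last term vanishes when $\lambda_0^*=0$, and it always equals $(\Phi/\Delta)^2-(\Phi/\Delta-\lambda_0^*\Delta)^2$. Therefore
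$$\alpha^2r^2\le 2M\Phi+\operatorname{sign}(\lambda_0^*)\,(\Phi/\Delta)^2 .$$
Taking square roots and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ gives (4). ∎

**Remark 1** Theorem 4 of [8] asserts uniqueness and the bound (4) with some positive coefficients $\eta_1(x^*)$ and $\eta_2$. It assumes in addition that $x^*$ is a KKT point, that $F$ and the $\nabla c_i$ are Lipschitz at $x^*$ with constants $L_1$ and $L_2$, and that $\|B(x)\|\ge\lambda_{\min}>0$. It is therefore contained in Theorem 1.

The explicit coefficients found in the proof in [8] are also recovered. They are
$$\eta_1(x^*)=\frac{\eta}{\alpha}\Big(\frac2{\lambda_{\min}}\Big)^{1/2},\qquad\eta_2=\frac1\alpha,\qquad\text{where }\ \eta=\lambda_{\max}+L_1+L_2\sum_{i=1}^m\lambda_i .$$
Apart from the trivial case $S=\{x^*\}$, the Cauchy–Schwarz inequality gives $\alpha\le L_1$, so $M\le\eta$. Since also $\lambda_{\min}\le\eta$, we have $M\lambda_{\min}\le\eta^2$, that is, $\sqrt{2M}/\alpha\le\eta_1(x^*)$.

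**Remark 2** When $\lambda_{\max}\ge\alpha$, neither coefficient in (4) can be lowered in general. Take $n=m=1$, $c_1\equiv-1$, $F(x)=\alpha x$ and $B(x)\equiv\lambda_{\max}=M$, so that $S=\mathbb R$ and $x^*=0$. If $0<\alpha x<M\Delta$, then $\lambda_0^*=0$ and $\Phi=\alpha^2x^2/(2M)$, and (4) is an equality. If $\alpha x>M\Delta$, then $\Phi=\alpha x\Delta-\frac12M\Delta^2$. Letting $x\to\infty$ with $\Delta$ fixed shows that the second coefficient must be at least $1/\alpha$, whatever the first one is.

## 4. Conclusion

Once the trust region multiplier is moved into the matrix of the model, a single test point yields both terms of the Zhao–Huang bound, including the factor $\operatorname{sign}(\lambda_0^*)$. For differentiable convex constraints and bounded positive definite matrices $B(x)$, the only property of $F$ that the proof uses is (5). It needs no Lipschitz condition, no multipliers at $x^*$, and no uniform lower bound on $B(x)$.
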